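# Sensor Encoding with Local Receptive Fields and Lateral Inhibition: A Root-Exponential Law for Stationary Short-Range Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much is lost when the principal component analysis (PCA) of a sensor array is replaced by the same number of linear neurons with receptive fields of width $r$. The source is stationary on a large periodic array of any dimension. It has exponentially decaying correlations and a positive spectrum, which is truncated at a non-critical level. Under these assumptions the smallest excess error per sensor is $\exp(-\Theta(\sqrt r))$.

This rate is attained by a cellular network without interneurons, in which only neurons with overlapping fields are laterally connected. Every local feedforward linear encoder and decoder, including block and lapped transforms, loses at least $c/r^2$.

For non-stationary short-range sources with a strong component in every patch, a polylogarithmic width also suffices. The results concern the existence of weights which span the principal subspace. No learning rule is analysed.

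**Keywords** Transform coding, Principal component analysis, Lateral inhibition, Cellular neural network, Overlapping receptive fields, Rational approximation.

## 1. INTRODUCTION

A chip which encodes sound, pictures or video at the sensor has to work with short wires. The best linear encoder does not respect this restriction, since a principal component generally involves the whole array. This paper asks what the restriction costs.

### 1.1 The Excess Error

Let $x\in\mathbb R^n$ be a zero-mean input with covariance $C=\langle xx^T\rangle$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. A linear code with at most $k$ outputs reconstructs $x$ as $Fx$, where $\operatorname{rank}F\le k$. The Karhunen–Loève transform, or PCA, has the least error, $\sum_{i>k}\lambda_i$. We measure any other code by its *excess error per sensor*,

$$\mathcal E_k(F)=\frac1n\Big(\langle|x-Fx|^2\rangle-\sum_{i>k}\lambda_i\Big).\tag{1.1}$$

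### 1.2 Subpictures and Overlapping Fields

The classical local code transforms subpictures of side $r$ separately (Habibi & Wintz, 1971). For short-range correlations, neglecting the couplings across their borders gives the bound $O(1/r)$. Lapped transforms soften these borders (Malvar & Staelin, 1989), but the optimal filter banks for stationary signals have ideal, non-local filters (Tsatsanis & Giannakis, 1995).

Brause (1996) proposed to replace the subpictures by a cellular network with symmetric, local lateral inhibition. His simulated neurons all received the whole input. He postulated that, for translation-invariant statistics, overlapping local receptive fields would give the results of the classical transform as well.

Can any choice of weights achieve this? For the reconstruction error of the stationary sources described in the abstract, Theorem 1 gives the answer. No fixed width reaches the PCA error, but an excess $\varepsilon$ needs only a width of order $\log^2(1/\varepsilon)$. Without lateral connections, a local linear encoder and decoder need a width of order at least $\varepsilon^{-1/2}$.

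### 1.3 Earlier Work on Local Codes

Laterally inhibited PCA networks are usually fully connected (Földiák, 1989; Pehlevan et al., 2015). For the related task of whitening, Duong et al. (2023) observed that overlapping local circuits also reduce distant correlations.

For arbitrary data, $O(k/\varepsilon)$ nonzero weights per neuron give $1+\varepsilon$ times the PCA error (Magdon-Ismail & Boutsidis, 2016). For elliptic operators, localized bases reach the optimal error up to a constant factor (Hou & Zhang, 2017). Localized bases of spectral subspaces have been studied extensively for gapped systems, whose spectral projections decay rapidly (He & Vanderbilt, 2001; Lu & Stubbs, 2021; Bols, 2026). In our problem there is no such gap, and the principal projection has a power-law tail.

The closest precedents I know concern recursive systems. One-dimensional recursive filter banks obtain sharp band edges from rational functions (Herley & Vetterli, 1993). In physics, gapless spectral subspaces are approximated by Gaussian tensor networks, which have auxiliary variables on every bond. Franco-Rubio and Cirac (2022) studied their limits in one dimension through the rank across a cut, an idea also used in Section 4.3. Mortier et al. (2022) gave numerical results in two dimensions.

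The main new step here is that the auxiliary variables need no neurons of their own. They can be carried by neurons which the code requires anyway (Section 3.3).

## 2. THE LOCAL NETWORK MODEL

The sensors occupy the sites of $(\mathbb Z/L\mathbb Z)^d$, so that $n=L^d$. Distances $|p-q|$ are taken in the maximum norm. A matrix has *range* $r$ if its entries vanish between sites more than $r$ apart. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Activity and Reconstruction

A *network of width $r$* consists of linearly independent unit weight vectors $w_1,\dots,w_k$, each supported in a cube of side $r$. They form the rows of a matrix $W$. The lateral weights are $u_{ab}=-w_a^Tw_b$ for $a\ne b$. They are symmetric, may have either sign, and vanish unless the two fields overlap. The activity follows

$$\dot y_a=-y_a+w_a^Tx+\sum_{b\ne a}u_{ab}y_b,\qquad\text{that is,}\qquad \dot y=Wx-WW^Ty.\tag{2.1}$$

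The equilibrium condition is the activity equation of Brause (1996). This choice of lateral weights performs the least-squares relaxation used by Daugman (1988).

Since $WW^T$ is positive definite, the activity converges to $y=(WW^T)^{-1}Wx$. Each neuron then writes its output back into its own field:

$$\hat x=W^Ty=P_Wx.\tag{2.2}$$

Here $P_W$ is the orthogonal projection onto the span of the weight vectors. We denote by $\operatorname{cond}W$ the ratio of the largest to the smallest singular value of $W$.

### 2.2 Stationary Sources

Let $S$ be a positive, even, real-analytic function on the frequency torus $\mathbb T^d$. Analyticity is equivalent to exponential decay of the correlations. Both picture models of Brause (1996, Section 3.1) have such a spectrum. The covariance $C$ is the Fourier multiplier with eigenvalues $S(\omega)$, $\omega\in(2\pi/L)\mathbb Z^d$.

We truncate at a level $t$ with $\min S<t<\max S$ and $\nabla S\ne0$ on $\{S=t\}$. This excludes only finitely many levels in that interval. Let $k$ be the number of eigenvalues above $t$.

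**Theorem 1.** *For such $S$ and $t$ there are $c,K,r_0>0$ such that the following holds for all $r\ge r_0$ and all $L\ge L_0(r)$.*

*(a) Some network of width $r$ with at most $k$ neurons satisfies*
$$\mathcal E_k(P_W)\le e^{-c\sqrt r},\qquad \operatorname{cond}W\le e^{K\sqrt r}.$$

*(b) If $W$ has at most $k$ rows, each supported in a cube of side $r$, then for every decoding matrix $M$,*
$$\mathcal E_k(MW)\ge e^{-K\sqrt r}.$$

*(c) Every matrix $F$ of range $r$ and rank at most $k$ satisfies $\mathcal E_k(F)\ge c\,r^{-2}$.*

Part (b) allows arbitrary linear lateral connections and decoders, local or not. For Gaussian input it also covers nonlinear decoders, because the best decoder is then linear. Part (c) covers orthogonal and biorthogonal block and lapped transforms.

The gain is paid for in settling time. Starting from $y=0$, $T$ Euler steps of (2.1) give a reconstruction of range $Tr$. By (c), an excess $\varepsilon$ on a large array requires $T\ge c\,\varepsilon^{-1/2}/r$. By the condition number in (a), a number of steps polynomial in $1/\varepsilon$ suffices.

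### 2.3 Sources without Translation Invariance

Fix $K_0,\delta>0$, an integer $\ell\ge1$, and $t\in[-1,1]$. We make two assumptions.

**(H1)** We have $0\le C\le I$ and $C=\varphi(H)$, where $\varphi$ is nondecreasing and $H$ is real symmetric, with $\|H\|\le1$ and $|H_{pq}|\le K_0e^{-|p-q|/\ell}$.

**(H2)** Every cube of side $\ell$ supports a unit vector $v$ with $v^THv\ge t+\delta$.

For short-range correlations take $H=C$. For a Gauss–Markov field take a negative multiple of $C^{-1}$. Condition (H2) says that every patch contains a component clearly above the truncation level.

Let $k(\tau)$ be the number of eigenvalues of $H$ above $\tau$. Put $\nu=2$ if $H$ has range $\ell$, and $\nu=3$ otherwise.

**Theorem 2.** *Under (H1) and (H2) there is $K=K(d,K_0,\ell,\delta)$ such that the following holds for $0<\varepsilon<1/2$.*

*(a) There is a network of width at most $K\log^\nu(1/\varepsilon)$ with $k$ neurons, where $k(t+\varepsilon)-\varepsilon n\le k\le k(t)$, such that $\mathcal E_k(P_W)\le\varepsilon$ and $\operatorname{cond}W\le\varepsilon^{-K}$.*

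*(b) Suppose that no eigenvalue of $H$ lies within $\gamma\in(0,1]$ of $t$. Let $P$ project onto the eigenvectors above $t$. Then a network with exactly $k(t)$ neurons and width at most $K\log^\nu\!\big(n/(\gamma\varepsilon)\big)$ satisfies $\|P_W-P\|\le\varepsilon$.*

Some hypothesis like (H2) is needed in (b), because one local neuron cannot imitate a single extended eigenvector.

## 3. CONSTRUCTION OF THE RECEPTIVE FIELDS

From now on, $c$ and $K$ are positive constants which depend only on the data of the theorem and may change from line to line.

In the stationary case we scale $S$ so that $S\le1$ and put $H=C$. Then (H1) holds by analyticity. Since $t<\max S$, some finitely supported vector on $\mathbb Z^d$ has Rayleigh quotient above $t$. Its translates give (H2) for large $L$. In this case we use $\nu=2$.

Let $\Lambda$ be a sufficiently large integer, and put

$$\eta=e^{-\Lambda},\qquad s=\lceil K_1\Lambda^\nu\rceil .$$

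The constant $K_1\ge1$ is chosen in Section 3.3. If $L<2s$, the eigenvectors themselves form a network of width $2s$. Otherwise we cut each coordinate cycle into intervals of length between $s$ and $2s$. Their products are called *blocks*.

For a level $\tau\in[t,t+\delta/8]$, with $\tau=t$ in the stationary case, define the spectral projections

$$P^-=\mathbf 1(H\ge\tau+\eta),\qquad P^+=\mathbf 1(H>\tau-\eta).$$

### 3.1 Circuits with Hidden Variables

Let us first allow extra variables. A *circuit* for an $n\times n$ matrix $R$ is a representation

$$R=A+BN^{-1}D.\tag{3.1}$$

The rows and columns of $N$ are indexed by *hidden variables*, each placed at a site. We require that

- $A,B,D,N$ have range at most $Ks$;
- $A,B,D,N,N^{-1}$ have norm at most $e^{K\Lambda}$;
- each block contains at most $K\Lambda^\nu s^{d-1}$ hidden variables, with $K$ independent of $K_1$.

**Lemma 1.** *There is a real matrix $R$ with a real circuit such that*
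$$\|R\|\le K,\qquad \|P^-(R-I)\|\le K\eta,\qquad\|(I-P^+)R\|\le K\eta.$$

The proof is given in Appendices A to C. The point is that the number of hidden variables grows with the surface of a block.

### 3.2 The Carrier Neurons

In contrast, the number of local vectors almost inside the principal subspace grows with the volume.

**Lemma 2.** *There is a real matrix $Y$ with at least $cs^d$ columns assigned to each block, each supported within distance $Ks$ of its block, such that*
$$\|Y\|\le2,\qquad |P^-Yb|\ge c|b|\ \text{ for all }b,\qquad\|(I-P^-)Y\|\le2\eta.$$
*The constants do not depend on $K_1$.*

**Proof.** Place $cs^d$ cubes of side $\ell$ in each block, so that all the cubes are separated by a large constant distance. Let the columns of $\Phi$ be the vectors which (H2) provides for these cubes. They are orthonormal. By (H1), the separation can be chosen so that the off-diagonal absolute row sums of $\Phi^TH\Phi$ are at most $\delta/4$. Hence $\Phi^TH\Phi\ge t+3\delta/4$.

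Put $\Pi=\mathbf 1(H\ge t+\delta/2)$. Since $H\le(t+\delta/2)I+2\Pi$, we obtain

$$|\Pi\Phi b|^2\ge(\delta/8)|b|^2.$$

Let $\Psi$ be a Bernstein polynomial on $[-1,1]$ for the unit step at $t+3\delta/8$. It takes values in $[0,1]$. By Hoeffding's inequality, a degree $K\Lambda$ gives $\Psi\le\eta$ below $t+\delta/4$ and $\Psi\ge1/2$ above $t+\delta/2$. As $\tau+\eta\le t+\delta/4$, the matrix $\Psi(H)\Phi$ satisfies the three inequalities, with $1$ and $\eta$ in place of $2$ and $2\eta$.

Finally, let $\tilde H$ be $H$ with the entries beyond distance $K'\Lambda$ removed. The coefficients of $\Psi$ are at most $e^{K\Lambda}$, so $\|\Psi(\tilde H)-\Psi(H)\|\le\eta$ for large $K'$. The matrix $\Psi(\tilde H)$ has range $K\Lambda^2\le Ks$. Take $Y=\Psi(\tilde H)\Phi$. Q.E.D.

We call the columns of $Y$ *carriers*.

### 3.3 Absorbing the Hidden Variables

Fix $K_1$ so large that every block has at least as many carriers as hidden variables. Give each hidden variable its own carrier in the same block. Write $Y=[Y_1,Y_2]$, where the columns of $Y_1$ are indexed by the hidden variables.

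**Proposition 3.** *There is a network of width at most $Ks$ with $k'$ neurons such that $\operatorname{cond}W\le e^{K\Lambda}$ and*
$$\operatorname{rank}P^--3\eta^{1/4}n\le k'\le\operatorname{rank}P^-,\qquad \|(I-P^+)P_W\|\le K\eta^{1/2}.$$
*If $n\le\eta^{-1/4}$, then $k'=\operatorname{rank}P^-$.*

**Proof.** *Step 1: completing the carriers.* We select columns of a projection, as Damle et al. (2015) do for electronic orbitals. Let $Q$ project onto the orthogonal complement of the columns of $P^-Y$ within the image of $P^-$. Put $j=\operatorname{rank}Q$ and $\sigma=\eta^{1/4}$. We choose a matrix $E$, whose columns are between $j-3\sigma n$ and $j$ distinct coordinate vectors, such that

$$|QEa|\ge\eta^{1/2}|a|\quad\text{for all }a.\tag{3.2}$$

There are three cases.

- Suppose $n\le1/\sigma$. Write $Q=OO^T$ with $O^TO=I_j$, and choose $j$ rows of $O$ forming a submatrix $O_*$ of maximal absolute determinant (Goreinov et al., 1997). By Cramer's rule the entries of $OO_*^{-1}$ have modulus at most one. Thus $\|O_*^{-1}\|\le n$, which gives (3.2) with $j$ columns.
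- If $n>1/\sigma$ and $j<\sigma n$, choose no columns.
- Otherwise we use restricted invertibility (Spielman & Srivastava, 2012). It states that, for $0<\beta<1$, a nonzero matrix $Q$ with $n$ columns has $\lfloor\beta^2\|Q\|_F^2/\|Q\|^2\rfloor$ columns whose least singular value is at least $(1-\beta)\|Q\|_F/\sqrt n$. With $\beta=1-\sigma$ we get at least $j-3\sigma n$ columns and the bound $\sigma^{3/2}\ge\eta^{1/2}$.

Put $g=|P^-(Ea+Yb)|$. Applying $Q$ gives $g\ge\eta^{1/2}|a|$, and Lemma 2 gives $c|b|\le g+|a|$. Together with Lemma 1, this shows that $G=[RE,Y_1,Y_2]$ satisfies

$$|Gz|\ge c\eta^{1/2}|z|\ \text{ for all }z,\qquad\|G\|\le K,\qquad\|(I-P^+)G\|\le K\eta.\tag{3.3}$$

*Step 2: a local basis.* The columns of $RE$ are not local. We therefore tilt the carriers slightly:

$$Y_1'=Y_1+\mu BN^{-1},\qquad G'=[RE,Y_1',Y_2].$$

Here $\mu=e^{-K\Lambda}$ is chosen so that $\|G'-G\|\le\eta$. Then (3.3) also holds for $G'$. By (3.1),

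$$G'\begin{pmatrix}I&0&0\\-\mu^{-1}DE&\mu^{-1}N&0\\0&0&I\end{pmatrix}
=\big[\,AE-\mu^{-1}Y_1DE,\ \ B+\mu^{-1}Y_1N,\ \ Y_2\,\big].\tag{3.4}$$

The non-local factor $N^{-1}$ has cancelled. Every column on the right is supported in a cube of side $Ks$. We take these columns, normalized, as the weight vectors.

The triangular matrix in (3.4) is invertible, so the weight vectors form a basis of the image of $G'$. Their number is $\operatorname{rank}P^--j$ plus the number of columns of $E$. The bound on $(I-P^+)P_W$ follows from (3.3).

The triangular matrix and its inverse have norm at most $e^{K\Lambda}$. Normalizing the columns at most squares the condition number. Hence $\operatorname{cond}W\le e^{K\Lambda}$. Q.E.D.

### 3.4 The Error of the Network

Let $k'\le k\le\operatorname{rank}P^+$. Since $\varphi$ is nondecreasing and $0\le C\le I$,

$$n\,\mathcal E_k(P_W)=\sum_{i\le k}\lambda_i-\operatorname{tr}CP_W
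\le\operatorname{tr}CP^+(I-P_W)\le\operatorname{tr}P^+(I-P_W).$$

The last trace equals $\operatorname{rank}P^+-k'+\|(I-P^+)P_W\|_F^2$. Therefore

$$\mathcal E_k(P_W)\le\frac{\operatorname{rank}P^+-\operatorname{rank}P^-}{n}+K\eta^{1/4}.\tag{3.5}$$

**Proof of Theorem 1(a).** Since $t$ is a non-critical level, the frequencies of the array satisfy

$$\#\{\omega:|S(\omega)-t|\le\gamma\}\le Kn(\gamma+1/L)\qquad(\gamma>0).\tag{3.6}$$

For $L\ge1/\eta$, (3.5) gives $\mathcal E_k(P_W)\le Ke^{-\Lambda/4}$. The width is at most $K\Lambda^2$, so we may take $\Lambda=\lfloor c\sqrt r\rfloor$. Q.E.D.

**Proof of Theorem 2.** (a) Take $\Lambda=\lceil K\log(1/\varepsilon)\rceil$ with $K$ large. The interval $(t,t+\eta^{1/2})$ contains at least $\eta^{-1/2}/4$ disjoint open intervals of length $2\eta$. One of them contains at most $4\eta^{1/2}n$ eigenvalues. Let $\tau$ be its centre. Then $k(t+\varepsilon)\le\operatorname{rank}P^-\le k(t)$. Apply Proposition 3, and (3.5) with $k=k'$.

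(b) Take $\tau=t$ and $\Lambda=\lceil K\log(n/(\gamma\varepsilon))\rceil$. Then $P^-=P^+=P$ and $n\le\eta^{-1/4}$. The projections $P_W$ and $P$ have equal rank, so $\|P_W-P\|=\|(I-P)P_W\|\le\varepsilon$. Q.E.D.

## 4. THE LIMITS OF LOCAL ENCODING

Could a different local code do better? We return to the stationary source. Put $\Omega=\{S>t\}$, and let $P$ be the multiplier $\mathbf 1_\Omega$. Number the coordinates so that $\partial_1S\ne0$ at some point of $\{S=t\}$.

### 4.1 Good Codes Are Close to the Principal Projection

**Lemma 4.** *If $\operatorname{rank}F\le k$ and $\mathcal E=\mathcal E_k(F)\le1$, then*
$$\|F-P\|_F^2\le Kn(\sqrt{\mathcal E}+1/L).$$

**Proof.** Let $Q$ project onto a $k$-dimensional space containing the image of $F$. By orthogonality,

$$n\mathcal E=\operatorname{tr}C(P-Q)+\|(Q-F)C^{1/2}\|_F^2.$$

Both terms are nonnegative. Since $S>0$, we get $\|Q-F\|_F^2\le Kn\mathcal E$.

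Let $q_\omega\in[0,1]$ be the diagonal entries of $Q$ in the Fourier basis. From $\operatorname{tr}P=\operatorname{tr}Q$ we obtain

$$\operatorname{tr}C(P-Q)=\sum_\omega|S(\omega)-t|\,|\mathbf 1_\Omega(\omega)-q_\omega|,\qquad
\|P-Q\|_F^2=\sum_\omega|\mathbf 1_\Omega(\omega)-q_\omega|.$$

By (3.6), the second sum is at most $Kn(\gamma+1/L)+n\mathcal E/\gamma$. Optimize over $\gamma$. Q.E.D.

In the two proofs below we may assume $\mathcal E\le1$.

### 4.2 Codes without Lateral Connections

**Proof of Theorem 1(c).** Let $f_p$, $p\in\mathbb Z^d$, be the Fourier coefficients of $\mathbf 1_\Omega$. The sum

$$\sum_p|e^{iup_1}-1|^2|f_p|^2$$

is the normalized volume of the symmetric difference of $\Omega$ and its translate by $u$ in the first direction. For small $u>0$ it lies between $cu$ and $Ku$.

The upper bound with $u=1/r$ gives $\sum_{|p|\le r}p_1^2|f_p|^2\le Kr$. The lower bound then gives

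$$cu\le Ku^2r+4\sum_{|p|>r}|f_p|^2.$$

Taking $u$ to be a small multiple of $1/r$, we find $\sum_{|p|>r}|f_p|^2\ge c/r$.

If $F$ has range $r$, then

$$\frac1n\|F-P\|_F^2\ge\frac kn-\sum_{|p|\le r}|P_{p0}|^2.$$

As $L\to\infty$, the right side tends to $\sum_{|p|>r}|f_p|^2$. For large $L$, Lemma 4 yields $\sqrt{\mathcal E}\ge c/r$. Q.E.D.

### 4.3 Codes with Arbitrary Lateral Connections

**Proof of Theorem 1(b).** Put $F=MW$, and let $P_W$ project onto the row space of $W$. Then $F(I-P_W)=0$ and $\operatorname{rank}P_W\le k$. Hence

$$\|P-P_W\|_F^2\le2\|P(I-P_W)\|_F^2\le2\|P-F\|_F^2\le Kn(\sqrt{\mathcal E}+1/L).\tag{4.1}$$

We compare the two projections across a cut. Take $\lfloor L/b\rfloor$ consecutive slabs of thickness $b$ in the first coordinate, with coordinate projections $\chi_1,\chi_2,\dots$ The value of $b$ is fixed below. By (4.1), for large $L$ some $j$ satisfies

$$\|\chi_{j+1}(P-P_W)\chi_j\|_F^2\le KbL^{d-1}(\sqrt{\mathcal E}+1/L).\tag{4.2}$$

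*The network has low rank across the cut.* The rows of $W$ supported inside slab $j$ are orthogonal to those supported outside it. All other rows are supported within distance $r$ of its two faces, so they span at most $4rL^{d-1}$ dimensions. Thus $P_W$ is the sum of an inside projection, an outside projection and a projection of at most that rank. Consequently

$$\operatorname{rank}(\chi_{j+1}P_W\chi_j)\le4rL^{d-1}.\tag{4.3}$$

*The principal projection does not.* A Fourier transform in the other coordinates splits $\chi_{j+1}P\chi_j$ into $L^{d-1}$ matrices of size $b\times b$, one for each transverse frequency $\omega'$. Counting sites away from the cut, their entries are

$$\frac1L\sum_{\omega_1}\mathbf 1_\Omega(\omega_1,\omega')\,e^{i\omega_1(l+l'+1)},\qquad0\le l,l'<b.$$

By the implicit function theorem there is a small cube of transverse frequencies on which $\mathbf 1_\Omega(\cdot,\omega')$ has a jump at a fixed positive distance from all other jumps. By analyticity the number of jumps is bounded on this cube. The sums therefore converge uniformly to the corresponding integrals as $L\to\infty$. The cube contains at least $\beta L^{d-1}$ transverse frequencies, with $\beta>0$ fixed. For $d=1$ there is a single matrix and $\beta=1$.

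Choose $m=\lceil8r/\beta\rceil$ and $b=\lceil e^{52\sqrt m}\rceil$. By Appendix D, for large $L$ the matrix $\chi_{j+1}P\chi_j$ has at least $8rL^{d-1}$ singular values of size at least $\frac12e^{-21\sqrt m}$.

By (4.3) and the Eckart–Young theorem, the left side of (4.2) is at least $rL^{d-1}e^{-42\sqrt m}$. Hence

$$\sqrt{\mathcal E}+1/L\ge c\,e^{-94\sqrt m},$$

which proves the claim for large $L$. Q.E.D.

## 5. CONCLUSION

For stationary sources with a positive analytic spectrum, truncated at a non-critical level, receptive fields of width $r$ cost an excess error $\exp(-\Theta(\sqrt r))$ on large arrays of every dimension. A symmetric, locally connected network attains this rate, while local feedforward linear codes cannot improve on $r^{-2}$. For the reconstruction error, Brause's postulate therefore fails as an exact statement but holds to superpolynomial accuracy for suitable weights.

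The networks constructed here represent the principal subspace. Their outputs are not the individual decorrelated components, their templates vary across the array, and the constants have not been estimated for practical widths. Whether a local learning rule can find such weights remains open.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $d,\ L,\ n$ | dimension, side and number of sensors of the array |
| $C,\ S,\ t$ | covariance, spectrum, truncation level |
| $W,\ P_W$ | feedforward weights, projection onto their span |
| $r$ | width of a receptive field |
| $\mathcal E_k$ | excess error per sensor over PCA with $k$ outputs |
| $\eta=e^{-\Lambda},\ s$ | working accuracy, block size |
| $A,B,D,N$ | local matrices of a circuit |
| $Y$ | matrix of carriers |

## APPENDIX A: A RATIONAL THRESHOLD FUNCTION

Root-exponential rational approximation goes back to Zolotarev and to Newman (1964). We use a quadrature version (Stenger, 1993). Put $a_j=e^{j/\Lambda}$ and

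$$\zeta(u)=\frac{2}{\pi\Lambda}\sum_{|j|\le3\Lambda^2}\operatorname{Re}\frac{a_j}{u-ia_j}.\tag{A.1}$$

**Lemma A.** *We have $|\zeta|\le2$ on $\mathbb R$, and $|\zeta(u)-\operatorname{sgn}u|\le K\eta$ for $\eta^2\le|u|\le2$.*

**Proof.** Clearly $\zeta(0)=0$. For $u\ne0$,

$$\zeta(u)=\frac{\operatorname{sgn}u}{\pi\Lambda}\sum_{|j|\le3\Lambda^2}\operatorname{sech}(j/\Lambda-\log|u|).$$

The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$. By Poisson summation, the sum over all $j\in\mathbb Z$ equals $\pi\Lambda(1+O(e^{-\pi^2\Lambda}))$. All terms are positive, which gives the first claim. For $\eta^2\le|u|\le2$, the omitted terms have arguments of modulus at least $\Lambda$, and their sum is at most $K\Lambda\eta$. Q.E.D.

In the next two appendices we use three operations on representations (3.1):

- They are added by taking the direct sum of their hidden variables.
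- Taking adjoints gives a representation of the adjoint.
- The entrywise real part of a complex matrix is represented by splitting each hidden variable into its real and imaginary parts.

## APPENDIX B: THE CIRCUIT FOR A GENERAL SOURCE

**Proof of Lemma 1 in the setting of Theorem 2.** By Lemma A, the matrix $\frac12(I+\zeta(H-\tau))$ satisfies the three inequalities.

If $H$ has range $\ell$, put $\tilde H=H$ and $\ell'=\ell$. Otherwise let $\tilde H$ be $H$ truncated at range $\ell'=K'\Lambda$. For large $K'$, the resolvent identity shows that

$$R=\tfrac12\big(I+\zeta(\tilde H-\tau)\big)$$

differs from the first matrix by at most $\eta$.

Write $\tilde H=H_0+\Delta$, where $H_0$ is the block-diagonal part. Let $J$ be the inclusion of the sites within distance $\ell'$ of another block, so that $\Delta=\Delta JJ^T$. For $z=\tau+ia_j$ put $G=(\tilde H-z)^{-1}$ and $G_0=(H_0-z)^{-1}$. From $G=G_0-G_0\Delta G$ one checks that

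$$N=I+J^TG_0\Delta J\quad\text{has the inverse}\quad I-J^TG\Delta J,$$

and that

$$G=G_0-(G_0\Delta J)\,N^{-1}(J^TG_0).$$

This has the form (3.1), with ranges at most $2s+\ell'$. The norms are at most $e^{K\Lambda}$, because $\|G\|,\|G_0\|\le e^{3\Lambda}$. There are at most $K\ell's^{d-1}$ hidden variables per block. Summing the $O(\Lambda^2)$ terms of (A.1) and taking real parts gives the circuit. Q.E.D.

## APPENDIX C: THE CIRCUIT FOR A STATIONARY SOURCE

Truncating the correlations costs a factor $\Lambda$ in Appendix B. For a stationary source we avoid it by working directly with the surface $\{S=t\}$.

We use the cutoff functions of Ehrenpreis (see Hörmander, 1983, Chapter I). Fix $\alpha>0$. A *cutoff* $\psi$ is the indicator of a set in the torus, convolved $s$ times with the uniform density on $[-\alpha/s,\alpha/s]^d$. It takes values in $[0,1]$ and differs from the indicator only within distance $\alpha$ of the boundary of the set. A partition of the torus gives cutoffs which sum to one.

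**Lemma C.** *Let $f$ be holomorphic and bounded by $e^{Ks}$ within complex distance $\alpha$ of the support of $\psi$. For $s>d$, the function $\psi f$ is uniformly within $e^{-s}$ of a trigonometric polynomial of degree $K's$, where $K'=K'(K,\alpha,d)$.*

**Proof.** Differentiating distinct convolution factors gives $|\partial_l^j\psi|\le(s/\alpha)^j$ for $j\le s$. Cauchy's estimate and Leibniz's rule give $|\partial_l^s(\psi f)|\le e^{Ks}(2s/\alpha)^s$. The Fourier coefficient at $p$ is therefore at most $e^{Ks}\big(2s/(\alpha|p|)\big)^s$. For large $K'$, the sum over $|p|>K's$ is at most $e^{-s}$. Q.E.D.

**Proof of Lemma 1 in the setting of Theorem 1.** *Step 1: the symbol.* By compactness and the analytic implicit function theorem, we can choose $\alpha$ and a finite partition of the torus into cubes with the following property. On the $10\alpha$-neighbourhood of each cube, either $S-t$ has constant sign, or, after renumbering the coordinates,

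$$\operatorname{sgn}(S-t)=\pm\operatorname{sgn}\phi,\qquad\phi=\omega_1-g(\omega'),\qquad c|S-t|\le|\phi|\le1.$$

Here $g$ is real and extends holomorphically and boundedly to complex distance $\alpha$. For $d=1$ it is a constant. These choices do not depend on $s$.

Let $\psi$ be the cutoff of a cube. To a cube of the first kind assign the symbol $\psi\mathbf 1_{\{S>t\}}$, which is $\psi$ or $0$. To a cube of the second kind assign

$$\tfrac12\psi\,\big(1\pm\zeta(\tan(\phi/2))\big).$$

Let $R_0$ be the sum of these symbols. By Lemma A it is bounded, and it is within $K\eta$ of $\mathbf 1_{\{S>t\}}$ wherever $|S-t|\ge\eta$.

It suffices to find a complex circuit for a matrix within $\eta$ of the multiplier $R_0$. Indeed, $P^\pm$ are real, so taking entrywise real parts preserves the three inequalities.

*Step 2: one pole.* By Lemma C, the terms which are constant multiples of $\psi$ need no hidden variables. The remaining terms are $O(\Lambda^2)$ bounded multiples of the following multipliers and their adjoints:

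$$T=\frac{\psi a}{\tan(\phi/2)-ia}=\frac{f}{1-\rho e^{-i\omega_1}e^{ig(\omega')}},$$

where

$$f=\frac{ia}{1+a}\,\psi\,(1+e^{-i\phi}),\qquad\rho=\frac{1-a}{1+a}.$$

Since $e^{-3\Lambda}\le a\le e^{3\Lambda}$, we have $1-|\rho|\ge e^{-3\Lambda}$.

Regard a signal as a cyclic sequence of slices, indexed by the first coordinate $p$. Choose a transverse cutoff $\tilde\psi(\omega')$ which equals one on the projection of the support of $\psi$ and is supported within $3\alpha$ of it. Let $\Theta_j$ be the multiplier $\rho^j\tilde\psi e^{ijg}$ on a slice. For $z=Tv$ and every $j\ge1$, the finite geometric series gives

$$z(p)=\sum_{l=0}^{j-1}\Theta_l\,(fv)(p-l)+\Theta_j\,z(p-j),\tag{C.1}$$

where $fv$ is the result of applying the multiplier $f$ to $v$.

Call the first slice of each interval of the block partition a *wall*, and let $J^T$ restrict to the walls. For each $p$, choose $j\in[1,2s]$ so that $p-j$ is the nearest strictly preceding wall. Then (C.1) reads $z=Av+BJ^Tz$.

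The matrix $J^TB$ maps each wall to the next one and has norm at most $|\rho|$. Thus

$$T=A+BN^{-1}J^TA,\qquad N=I-J^TB,\qquad\|N^{-1}\|\le e^{3\Lambda}.$$

The hidden variables are the wall values, at most $(2s)^{d-1}$ per block. Moreover, $\|A\|,\|B\|\le Ks$.

*Step 3: truncation.* For $j\le2s$, the function $e^{ijg}$ is bounded by $e^{Ks}$ on the complex neighbourhood. By Lemma C we may replace $f$ and every $\Theta_j$ by trigonometric polynomials of degree $Ks$, with errors at most $e^{-s}$.

All four matrices of the representation then have range $Ks$. Since $s\ge\Lambda^2$, the norm of $N^{-1}$ at most doubles, and $T$ changes by at most $s^Ke^{K\Lambda-s}$. For large $\Lambda$, the sum of all these errors is below $\eta$. The total number of hidden variables per block is at most $K\Lambda^2s^{d-1}$. Q.E.D.

## APPENDIX D: THE SINGULAR VALUES CAUSED BY A BAND EDGE

**Lemma D.** *Let $O\subset\mathbb T$ be measurable. Suppose that its indicator is one on one of the intervals $(g-\alpha,g)$ and $(g,g+\alpha)$, and zero on the other. For $m\ge m_0(\alpha)$ and $b=\lceil e^{52\sqrt m}\rceil$, the matrix*

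$$\Gamma_{ll'}=\frac1{2\pi}\int_Oe^{i\omega(l+l'+1)}\,d\omega,\qquad0\le l,l'<b,$$

*has at least $m$ singular values of size at least $e^{-21\sqrt m}$.*

**Proof.** Consider first the infinite matrix $\Gamma^\infty$, which has norm at most one. Put $h=m^{-1/2}$ and $\sigma_a=e^{-50\sqrt m-ah}$ for $a=1,\dots,m$. The test vectors

$$v_a(l)=\sqrt{\sigma_a}\;e^{-(\sigma_a+ig)(l+1/2)},\qquad l\ge0,$$

have norm at most one. Summing the geometric series gives

$$v_a^T\Gamma^\infty v_{a'}=\frac{\sqrt{\sigma_a\sigma_{a'}}}{2\pi}\int_{-\pi}^{\pi}\frac{\mathbf 1_O(g+\phi)\,d\phi}{4\sinh\frac{\sigma_a-i\phi}2\,\sinh\frac{\sigma_{a'}-i\phi}2}.$$

In this range $1/(2\sinh(z/2))=1/z+O(1)$. We make this replacement in both factors. We also replace the domain of integration by the appropriate half-line, which affects only $|\phi|\ge\alpha$. The integral changes by $O_\alpha\big(\log(1/\min(\sigma_a,\sigma_{a'}))\big)$, so the whole expression changes by $O_\alpha(e^{-25\sqrt m})$.

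Rotating the half-line onto the positive imaginary axis, the main term becomes

$$\pm\frac{i\sqrt{\sigma_a\sigma_{a'}}}{2\pi}\int_0^\infty\frac{dy}{(\sigma_a+y)(\sigma_{a'}+y)}=\pm\frac i{2\pi}\,\kappa\big((a-a')h\big).$$

The substitution $y=e^u$ shows that $\kappa$ is the convolution of $1/(2\cosh(u/2))$ with itself. Hence $\hat\kappa(\xi)=\pi^2\operatorname{sech}^2(\pi\xi)$. By Poisson summation, the Toeplitz matrix $\kappa((a-a')h)$ has the symbol

$$\frac1h\sum_{j\in\mathbb Z}\hat\kappa\Big(\frac{\theta+2\pi j}h\Big)\ge\hat\kappa(\pi/h)\ge e^{-2\pi^2\sqrt m},\qquad|\theta|\le\pi.$$

Its least eigenvalue is therefore at least $e^{-2\pi^2\sqrt m}$.

Truncating the test vectors to $l<b$ changes each by at most $\exp(-e^{\sqrt m})$. Let $V$ have the truncated vectors as columns, so that $\|V\|^2\le m$. The least singular value of $V^T\Gamma V$ is at least

$$\frac1{2\pi}e^{-2\pi^2\sqrt m}-O_\alpha\big(me^{-25\sqrt m}\big).$$

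The $m$-th singular value of $\Gamma$ is at least $1/m$ times this number. Since $2\pi^2<20$, it exceeds $e^{-21\sqrt m}$ for large $m$. Q.E.D.
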